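# A Method for the Online Parametric Center Problem, with a Competitive Warm-Start Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Ax\le b(t)$ be a bounded, strictly feasible system of $m$ inequalities in $n$ variables. The matrix is fixed, and the right-hand side moves along a piecewise smooth curve that is not known in advance. The *online parametric center problem* is to keep a point well inside the moving polytope. Let $\Lambda$ be the least total relative change of the slacks, in the maximum norm, with which one can stay inside when the whole curve is known.

We give an algorithm that starts near the analytic center and takes at most $\sqrt m\,(168\Lambda+18\sqrt\Lambda)+1$ Newton steps. It follows the center of the system enlarged by one redundant inequality, which is learned from the past motion. For $m=2n+1$, among methods that change slacks by a factor less than two per step, the order $\sqrt m\,\Lambda$ is optimal even with randomization. Following any center that depends only on the current data can require order $m\Lambda$ such steps. A continuous-time variant has total relative slack change $O(\sqrt{n\ln(2m/n)}\,(\Lambda+\sqrt\Lambda))$.

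We also treat linear programs with a fixed matrix whose right-hand side and objective both move. We maintain a duality gap below $2\varepsilon$ with $O(\sqrt m)$ iterations per unit of relative change of any strictly feasible primal-dual trajectory with gap at most $\varepsilon$, plus a start-up term.

**Key Words:** analytic center, Newton step, online algorithm, warm start, linear program.

## 1. Introduction

The analytic center of a bounded, strictly feasible system $Ax\le b$ is the point that maximizes $\sum_i\ln(b_i-A_ix)$. Freund and Tan [4] trace this point as the right-hand side (RHS) moves along a line $b+td$. Each of their Newton steps changes the distance from $t$ to one end of the feasible parameter interval by a fraction at least $1/(128m)$. They note that other path-following methods, such as Renegar's [12], attain a rate of order $1/\sqrt m$ on the same path. They suggest that strict monotonicity may explain the difference.

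This paper asks what happens when the RHS is allowed to turn, and its future course is unknown. *Is the right factor then $m$ or $\sqrt m$?*

To pose the question we measure a curve $b(t)$ by
$$\Lambda=\inf\int\max_i\frac{|\dot s_i(t)|}{s_i(t)}\,dt,\qquad s(t)=b(t)-Ax(t)>0 .$$
The infimum is over all interior trajectories $x(t)$, chosen with knowledge of the entire curve. On a line, $\Lambda$ is within a factor two of the logarithmic quantity that governs the iteration count in [4].

For the analytic center the factor $m$ is real. The center can move by order $m\Lambda$ even when a single parameter goes back and forth. The same holds for the volumetric center, the centroid, and every other point determined by the current data.

With memory the factor drops to $\sqrt m$. We append one redundant inequality $z^TAx\le z^Tb(t)$, with weight $m$, and take a step of the Freund–Tan type for the enlarged system. That step computes a least-squares residual. We then add the absolute value of the residual, suitably scaled, to $z$. The resulting algorithm takes $O(\sqrt m(\Lambda+\sqrt\Lambda))+1$ steps on every curve.

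In terms of relative slack movement, every online method loses a factor of order $\sqrt n$ against $\Lambda$ in the worst case when $m\ge2n+1$. We attain this up to a factor $O(\sqrt{\ln(2m/n)})$. The lower bounds concern movement, and hence short-step methods. They do not restrict methods that change slacks by large factors in one iteration.

Warm-start analyses, such as those of Yıldırım and Wright [15] and Harish [6], bound the work after a perturbation in terms of its size and of condition measures of the data or of the stored iterates. Our bounds compare the work with the best trajectory in hindsight and contain no condition number. We know of no earlier online bound in terms of $\Lambda$ with a factor below $m$. Comparisons of this kind are standard in convex body chasing; see Friedman and Linial [5], Argue et al. [1], Sellke [14], and Bhattacharya et al. [2]. There movement is measured in a fixed norm. Here it is measured relative to the current slacks, as is natural for Newton steps (see Nesterov and Todd [11]).

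Several ingredients are borrowed. The splitting of an RHS change into a translation and a residual is from [4]. Repeating one inequality $m$ times is Renegar's device [12], and the proximity argument is that of Roos and Vial [13]. Raising weights where a least-squares solution is large was used for maximum flows by Christiano et al. [3] and Mądry [9]. Nesterov and Nemirovski [10] bound lengths of central paths by a Cauchy–Schwarz argument similar to our summation. The continuous-time variant uses the barrier that Lee and Sidford [7] built from Lewis weights [8].

Section 2 presents the algorithms and the main results. Section 3 contains two preliminary lemmas. Section 4 analyzes one iteration of each algorithm. Section 5 proves the lower bounds and the upper bound in terms of $n$.

## 2. The Online Parametric Center Problem

Products, quotients, absolute values and logarithms of vectors are taken componentwise. A vector of ones is written $e$, the Euclidean norm is $\|\cdot\|$, and $S=\operatorname{diag}(s)$.

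Let $A\in\mathbb R^{m\times n}$, and let $b:[0,T]\to\mathbb R^m$ be continuous and piecewise continuously differentiable. Except in Section 2.4, we assume that $\{x\mid Ax<b(t)\}$ is nonempty and bounded for every $t$. Thus $A$ has rank $n$ and $m>n$. Equations with a fixed matrix and a moving RHS can be eliminated as in [4].

A *trajectory* is a Lipschitz function $x(t)$ whose slack $s(t)=b(t)-Ax(t)$ is positive. Its *speed* is $\|\dot s/s\|_\infty$, and its *length* is the integral of its speed. Let $\Lambda[t',t'']$ be the infimum of the lengths of trajectories on $[t',t'']$, and let $\Lambda=\Lambda[0,T]$.

A trajectory used for comparison is called a *guide*, and its slack is written $s^*$. Guides occur only in the analysis. A method is *online* if its strictly feasible point at time $t$ is chosen without knowledge of $b$ after time $t$.

### 2.1 Properties of $\Lambda$

**Proposition 2.1 (Lines).** Let $b(t)=b+td$, and let $(T_{\min},T_{\max})$ be the set of all real $t$ for which the system is strictly feasible. Put
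$$E=\ln\frac{T-T_{\min}}{-T_{\min}}+\ln\frac{T_{\max}}{T_{\max}-T},$$
where a term with an infinite endpoint is zero. Then $E/2\le\Lambda\le E$.

**Proof:** Take $T_{\min}<t'<0$ and $T<t''<T_{\max}$, and interpolate linearly between strictly feasible points at $t'$ and $t''$. Each slack is affine and positive on $[t',t'']$, so
$$-\frac1{t''-t}\le\frac{\dot s_i}{s_i}\le\frac1{t-t'} .$$
Integrating, and letting $t'$ and $t''$ tend to the endpoints, gives $\Lambda\le E$.

If $T_{\max}$ is finite, duality gives $y\ge0$ with $A^Ty=0$, $d^Ty=-1$ and $b^Ty=T_{\max}$. Every trajectory then has $y^Ts(t)=T_{\max}-t$, so its speed is at least $1/(T_{\max}-t)$. The same argument applies to $T_{\min}$. Hence $\Lambda$ is at least each term of $E$. ■

**Proposition 2.2 (The Ordinary Center).** The slack $\hat s(t)$ of the analytic center satisfies $\int_0^T\|\dot{\hat s}/\hat s\|\,dt\le m\Lambda$.

**Proof:** The center satisfies $A^T(e/\hat s)=0$, so $e^T(s^*/\hat s)=m$ for every guide. Differentiating the first equation shows that $\dot{\hat s}/\hat s$ is the shortest vector in $\hat S^{-1}(\dot b+\operatorname{range}A)$. This set contains $\dot s^*/\hat s$, whose norm is at most $m\|\dot s^*/s^*\|_\infty$. ■

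### 2.2 Algorithm OCP

For a positive vector $z\in\mathbb R^m$, define $J=J_z:\mathbb R^m\to\mathbb R^{2m}$ by $Jv=(v,(z^Tv)e)$. The system $JAx\le Jb$ consists of the original inequalities and $m$ copies of a redundant one. For a point with slack $s>0$, put
$$D=\operatorname{diag}(Js),\qquad B=D^{-1}JA,\qquad \Pi=B(B^TB)^{-1}B^T,\qquad \delta(s,z)=\|\Pi e\| .$$
The number $\delta(s,z)$ vanishes exactly at the center of the enlarged system. For $u\in\mathbb R^{2m}$, let $\bar u$ denote its first $m$ components.

**Theorem 2.1 (Improvement Theorem).** Suppose $s=b-Ax>0$, $z>0$ and $\delta(s,z)\le1/5$. For a change $d$ of the RHS, define
$$\begin{aligned}
u&=(I-\Pi)D^{-1}Jd&&\text{(residual)},\\
r&=(B^TB)^{-1}B^TD^{-1}Jd&&\text{(translation)},\\
q&=-(B^TB)^{-1}B^Te&&\text{(Newton step)}.
\end{aligned}$$
Suppose $\|u\|=1/10$, and put
$$x^+=x+r+q,\qquad s^+=b+d-Ax^+,\qquad z^+=z+\frac{z^Ts^+}{m}\,\frac{|\bar u|}{s^+}.$$

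(i) We have $s^+>0$ and $\delta(s^+,z^+)\le1/5$.

(ii) Let $s^*$ and $s^{*+}$ be any positive slack vectors for $b$ and $b+d$, and let $\ell\ge\|\ln(s^{*+}/s^*)\|_\infty$. Then $\ell>0$, the ratios
$$R=\frac{z^Ts^*}{z^Ts},\qquad R^+=\frac{(z^+)^Ts^{*+}}{(z^+)^Ts^+}$$
lie in $(0,5/2]$, and
$$R^+-R\ \ge\ \frac1{125\,m\ell}-\frac6{5\sqrt m}-\frac52\,\ell .\tag{2.1}$$

The proof is in Section 4. The idea is as follows. Suppose a change of the RHS costs us a full step but hardly affects a guide. Then the guide must have much larger slacks than ours, on average, where $|\bar u|$ is large. The update of $z$ therefore raises $R$. But $R$ cannot exceed $5/2$, because the redundant inequality carries half of the total weight. So such changes cannot occur too often.

**Algorithm OCP (Online Center Problem)**

*Input:* $A$, and a point $x^0$ whose slack at $t=0$ satisfies $\|e-s^0/\hat s(0)\|\le1/10$. (The starting condition of [4] implies this.)

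*Step 0 (Initialization).* Set $k=0$, $t_0=0$, $x=x^0$, $z=e/s^0$.

*Step 1 (Factorization).* Set $s=b(t_k)-Ax$. Factor $B^TB$ and compute $q$.

*Step 2 (Extend the Trajectory).* For $t\ge t_k$, let $u(t)$ and $r(t)$ correspond to $d=b(t)-b(t_k)$, and output
$$x(t)=x+r(t)+10\|u(t)\|\,q .$$
Let $t_{k+1}$ be the first time at which $\|u(t)\|=1/10$. If there is no such time up to $T$, stop at $T$.

*Step 3 (Update the Redundant Inequality).* With $d=b(t_{k+1})-b(t_k)$, replace $(x,z)$ by $(x^+,z^+)$. Increase $k$ by one and go to Step 1.

The matrix $B^TB$ is $A^TS^{-2}A$ plus a matrix of rank one. If $b$ is piecewise linear, Step 2 needs one solve with the stored factorization and one quadratic equation for each linear piece that it meets.

### 2.3 Algorithmic Performance

The output stays almost as deep inside the polytope as the analytic center, for which the sum below equals $m$.

**Lemma 2.1.** Every iteration starts with $\delta(s,z)\le1/5$, and $\frac34s\le s(t)\le\frac54s$ throughout it. At every time $t$, each feasible slack vector $s'$ satisfies $\sum_is'_i/s_i(t)\le4m$.

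This is proved in Section 4. Call an iteration *complete* if it reaches Step 3.

**Theorem 2.2 (Iteration Bound).** If Algorithm OCP performs $K\ge1$ complete iterations between $t_j$ and $t_{j+K}$, and $\Lambda'=\Lambda[t_j,t_{j+K}]$, then
$$K\le\sqrt m\,\bigl(168\Lambda'+18\sqrt{\Lambda'}\bigr).$$
In particular, the algorithm stops after at most $\sqrt m\,(168\Lambda+18\sqrt\Lambda)+1$ iterations.

**Proof:** Take a guide of length $L$ on $[t_j,t_{j+K}]$, and let $\ell_k$ be its length during iteration $k$. Sum (2.1), using $\sum_k1/\ell_k\ge K^2/L$. This gives
$$\frac{K^2}{125\,mL}\le\frac52+\frac{6K}{5\sqrt m}+\frac52L .$$
Thus $a=K/\sqrt m$ satisfies $a^2\le150La+312.5L(1+L)$. It follows that
$$a\le150L+\sqrt{312.5L(1+L)}\le168L+18\sqrt L .$$
Now let $L$ decrease to $\Lambda'$. ■

For $K=1$ the theorem gives $\Lambda'\ge1/(700m)$. So each iteration keeps a guarantee of the order proved in [4], while any $\lceil\sqrt m\rceil$ consecutive complete iterations make constant progress.

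For the lower bounds, define a *doubling* to be an interval $[t',t'']$ with $s_i(t'')\ge2s_i(t')$ for some $i$. We count doublings that do not overlap. Each adds at least $\ln2$ to the length of a trajectory. If slacks vary by a factor less than two within each iteration, as in Algorithm OCP, there are at least as many iterations as doublings.

Call a method *memoryless* if its slacks never exceed twice those of a strictly feasible point $\phi(A,b(t))$ that depends only on the current data. This covers any fixed notion of center, followed exactly or approximately.

**Theorem 2.3 (Lower Bounds).** Let $n\ge4096$ and $m\ge2n+1$. There is an $m\times n$ matrix $A$ such that the following hold for every integer $K\ge1$.

(i) For every memoryless method there is a piecewise linear curve $b$, contained in one line segment, with $\Lambda\le16K/n$, on which the method makes at least $K$ doublings.

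(ii) There is a random piecewise linear curve $b$, always with $\Lambda\le130K/\sqrt n$, on which every online method, randomized or not, makes at least $K/2$ doublings in expectation.

Since $K$ is arbitrary, an additive constant cannot absorb these bounds. For $m=2n+1$, the factors $m$ in Proposition 2.2 and $\sqrt m$ in Theorem 2.2 therefore have the best possible order. For much larger $m$, part (ii) remains nearly sharp.

**Theorem 2.4 (Many Inequalities).** There is a deterministic online method whose trajectory has length
$$O\Bigl(\sqrt{n\ln(2m/n)}\;\bigl(\Lambda+\sqrt\Lambda\bigr)\Bigr),$$
with an absolute implied constant.

This method is defined by a differential equation. We bound its length only, and make no claim about its arithmetic cost. We do not know whether the logarithm is needed. Theorems 2.3 and 2.4 are proved in Section 5.

### 2.4 A Warm-Start Algorithm for Linear Programming

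Consider the programs
$$\text{LP}(t):\qquad\text{maximize }c(t)^Tx\quad\text{subject to}\quad Ax\le b(t),$$
with tolerances $\varepsilon(t)>0$. Here $A$ has rank $n$, and $b$, $c$ and $\varepsilon$ are continuous, piecewise continuously differentiable, and revealed online. The feasible region need not be bounded.

A *strictly feasible pair* consists of $s=b-Ax>0$ and $y>0$ with $A^Ty=c$. Its *gap* is $s^Ty=b^Ty-c^Tx$. In this setting a guide is a Lipschitz path $(s^*,y^*)$ of strictly feasible pairs with gap at most $\varepsilon(t)$. Its length is
$$L=\int_0^T\max\bigl\{\|\dot s^*/s^*\|_\infty,\ \|\dot y^*/y^*\|_\infty,\ |\dot\varepsilon|/\varepsilon\bigr\}\,dt .$$

Put $M=2m+1$ and
$$\mathcal V_t=\bigl\{\bigl(b(t)-Ax,\ y,\ 2\varepsilon(t)-b(t)^Ty+c(t)^Tx\bigr)\ \bigm|\ x\in\mathbb R^n,\ A^Ty=c(t)\bigr\}\subset\mathbb R^M .$$
The positive points of this affine space are the strictly feasible pairs with gap below $2\varepsilon(t)$. The spaces $\mathcal V_t$ vary continuously, but they are not parallel, so Theorem 2.2 does not apply. We instead put the absolute residual directly into the step.

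**Algorithm OLP (Online Linear Programming)**

*Input:* a strictly feasible pair $(s^0,y^0)$ for LP$(0)$ with gap at most $\varepsilon(0)$. It need not be near the central path.

*Step 0 (Initialization).* Let $v\in\mathcal V_0$ correspond to this pair. Set $w=e$ and $\eta=1/(10\sqrt M)$.

*Step 1 (Projection).* As $t$ increases, let $u(t)$ be the shortest vector with $v(e+u(t))\in\mathcal V_t$, and output this point. When $\|u(t)\|$ reaches $1/10$, set $u=u(t)$ and go to Step 2. If this does not happen up to $T$, stop.

*Step 2 (Correction).* Let $P$ be the orthogonal projection onto the linear space parallel to $\operatorname{diag}(v)^{-1}\mathcal V_t$. Set
$$f=|u|+e-(1-\eta)w,\qquad p=u+Pf .$$
Replace $v$ by $v(e+p)$ and $w$ by $e-p^2$. Go to Step 1.

**Theorem 2.5 (Warm Starts).** Suppose a guide of length $L$ exists, and let $\rho_0$ be the largest component of $s^*(0)/s^0$ and $y^*(0)/y^0$. Algorithm OLP maintains a strictly feasible pair with gap below $2\varepsilon(t)$ at every time. Its number of iterations is
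$$O\bigl(\sqrt m\,(L+\ln(2+\rho_0))\bigr),$$
with an absolute implied constant.

The proof is in Section 4. Theorem 2.3 carries over to this setting: take $c=0$, a constant $\varepsilon$, and a small constant $y^*>0$ with $A^Ty^*=0$. Thus the factor $\sqrt m$ is again optimal among methods that change slacks by a factor less than two per iteration. Such a method can need order $mL$ iterations if it follows the central-path point of fixed gap.

## 3. Notation and Preliminary Results

For a positive definite matrix $H$, write $\|v\|_H=\sqrt{v^THv}$. The symbol $\preceq$ denotes the semidefinite order.

### 3.1 Closeness to the Center

**Lemma 3.1.** Let $s=b-Ax>0$ and $z>0$.

(i) $\delta(s,z)=\min\{\|e-Dy\|\mid(JA)^Ty=0\}$.

(ii) If $\delta(s,z)\le1/5$, then $z^Ts'\le\frac52z^Ts$ for every slack vector $s'=b-Ax'\ge0$.

(iii) If $\hat s$ is the slack of the analytic center, then $\delta(s,e/s)\le2\|e-s/\hat s\|$.

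**Proof:** (i) The vectors $Dy$ in question form the null space of $B^T$, and the distance from $e$ to that space is $\|\Pi e\|$.

(ii) The vector $a=e-\Pi e$ satisfies $a\ge\frac45e$, $B^Ta=0$ and $a^Te=\|a\|^2\le2m$. Also $D^{-1}Js'-e\in\operatorname{range}B$. Hence
$$\tfrac45\,m\,\frac{z^Ts'}{z^Ts}\le a^TD^{-1}Js'=a^Te\le2m .$$

(iii) Use $y=(2e/\hat s-e/s,\ e/m)$ in (i). Then $(JA)^Ty=2A^T(e/\hat s)=0$ and $Dy=(2s/\hat s-e,\ e)$. ■

### 3.2 Lewis Weights

The next lemma is used only for Theorem 2.4. It collects facts of the kind developed in [7], and we include a proof of the form we need.

**Lemma 3.2.** Let $\beta=2+2\ln(m/n)$. There is a smooth function $G:\mathbb R^m\to\mathbb R$ with the following properties. For $s>0$, put $w=-\nabla G(\ln s)$, $W=\operatorname{diag}(w)$ and $N=\nabla^2G(\ln s)$. Then

(i) $w\ge(n/m)e$ and $e^Tw=2n$;

(ii) $0\preceq N\preceq\beta W$;

(iii) $\|h\|_\infty\le2\|h\|_W$ for all $h\in\operatorname{range}(S^{-1}A)$.

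**Proof:** For $\xi\in\mathbb R^m$ and a positive definite $n\times n$ matrix $Y$, let $\tau_i=\exp(-2\xi_i)A_iYA_i^T$. Define
$$G(\xi)=-\frac nm\,e^T\xi+\min_Y\Bigl\{\frac1\beta\sum_i\tau_i^{\beta/2}-\frac12\ln\det Y\Bigr\}.$$
The expression in braces has a positive definite Hessian in $Y$. Since $A$ has rank $n$, it tends to infinity as $Y$ becomes singular or unbounded. The minimizer is therefore unique and smooth in $\xi$. At $\xi=\ln s$ it satisfies
$$Y^{-1}=\sum_i\tau_i^{\beta/2-1}A_i^TA_i/s_i^2 .\tag{3.1}$$

By (3.1), the numbers $\omega_i=\tau_i^{\beta/2}$ are the diagonal entries of the orthogonal projection onto the range of $\operatorname{diag}(\tau^{\beta/4-1/2})S^{-1}A$. So they lie in $[0,1]$ and sum to $n$. Differentiating $G$ gives $w=\omega+(n/m)e$, which proves (i).

Freezing $Y$ at its optimal value gives a function that majorizes $G$ and touches it at $\xi$. Hence $N\preceq\beta\operatorname{diag}(\omega)\preceq\beta W$. For convexity, join any two positive definite matrices by a curve $Y_\alpha=C\exp(\alpha Z)C^T$, $0\le\alpha\le1$, with $Z$ diagonal, and let $\xi$ be affine in $\alpha$. Each $\tau_i$ is then log-convex in $\alpha$ or identically zero, and $\ln\det Y_\alpha$ is affine. So the expression in braces is convex in $\alpha$. Joining the minimizers for two values of $\xi$ shows that $G$ is convex. This proves (ii).

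Finally, let $h=S^{-1}Av$. The Cauchy–Schwarz inequality, $\tau_i\le1$ and (3.1) give
$$h_i^2\le\tau_i\,v^TY^{-1}v\le\sum_j\omega_j^{1-2/\beta}h_j^2\le\sum_jw_j^{1-2/\beta}h_j^2\le(m/n)^{2/\beta}\|h\|_W^2\le4\|h\|_W^2 .\qquad■$$

## 4. Analysis of One Iteration of the Algorithms

**Proof of Theorem 2.1:** Put $p=u+\Pi e$. The definitions give
$$Js^+=D(e+p),\qquad\|p\|^2=\|u\|^2+\|\Pi e\|^2\le\frac1{20}.$$
Thus $\|p\|<1/4$ and $s^+>0$. The last $m$ components of $u$ have a common value $u_0$, and those of $p$ have a common value $p_0$. With $\kappa=e^T|\bar u|/m$, we have
$$|u_0|\le\frac1{10\sqrt m},\qquad|p_0|\le\frac1{4\sqrt m},\qquad\kappa\le\frac1{10\sqrt m},\qquad(z^+)^Ts^+=(1+\kappa)z^Ts^+ .\tag{4.1}$$

(i) Let $y=D^{-1}(e-p)$, and write $y=(\bar y,y_0e)$. Since $B^T(e-p)=0$, we have $A^T(\bar y+my_0z)=0$. Moreover $\bar ys^+=e-\bar p^2$ and $y_0z^Ts^+=1-p_0^2$. Define
$$y'=\bigl(\bar y-my_0(z^+-z),\ y_0e\bigr).$$
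Then $(J_{z^+}A)^Ty'=0$. With $D^+=\operatorname{diag}(J_{z^+}s^+)$,
$$e-D^+y'=p^2+(1-p_0^2)\,\bigl(|\bar u|,\,-\kappa e\bigr).$$
By (4.1), this vector has norm at most $1/20+\sqrt2/10<1/5$. Lemma 3.1(i) gives the claim.

(ii) Both ratios are at most $5/2$ by Lemma 3.1(ii). The vectors $d$ and $s^{*+}-s^*$ differ by an element of $\operatorname{range}A$, and $B^Tu=0$. Therefore
$$\frac1{100}=\|u\|^2=u^TD^{-1}J(s^{*+}-s^*).$$
In particular $\ell>0$. Put $R'=z^Ts^{*+}/z^Ts^+$. Using $|s^{*+}-s^*|\le(\exp\ell-1)s^{*+}$ and $Js^+\le\frac54Js$, we obtain
$$\frac1{125\,m(\exp\ell-1)}\le\frac1m|\bar u|^T\frac{s^{*+}}{s^+}+|u_0|R' .\tag{4.2}$$

The definition of $z^+$ gives
$$(1+\kappa)R^+=R'+\frac1m|\bar u|^T\frac{s^{*+}}{s^+}.$$
So the right side of (4.2) equals $(1+\kappa)R^+-(1-|u_0|)R'$. Next, $z^Ts^+=(1+p_0)z^Ts$, so
$$(1-|u_0|)R'\ge(1-|u_0|)(1-|p_0|)\exp(-\ell)\,R\ge(1-|u_0|-|p_0|-\ell)R .$$
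Combining these facts with (4.1) and $R,R^+\le5/2$ yields
$$\frac1{125\,m(\exp\ell-1)}\le R^+-R+\frac9{8\sqrt m}+\frac52\,\ell .$$
Since $1/(\exp\ell-1)\ge1/\ell-1/2$ and $9/8+1/250<6/5$, inequality (2.1) follows. ■

**Proof of Lemma 2.1:** The bound on $\delta$ holds initially by Lemma 3.1(iii), and it is preserved by Theorem 2.1(i). During Step 2,
$$Js(t)=D\bigl(e+u(t)+10\|u(t)\|\,\Pi e\bigr),$$
and the vector added to $e$ has norm less than $1/4$. This proves the bounds on $s(t)$.

Let $a=e-\Pi e$, and let $s'$ be a feasible slack vector at time $t$. Then $D^{-1}Js'-e-u(t)\in\operatorname{range}B$. As in Lemma 3.1(ii),
$$\tfrac45\sum_i\frac{s'_i}{s_i}\le a^T(e+u(t))\le2m+\frac{\sqrt{2m}}{10}\le2.2\,m .$$
Since $s(t)\ge\frac34s$, the last claim follows. ■

**Proof of Theorem 2.5:** *Feasibility.* Suppose $0<w\le e$ and $\|e-w\|\le1/9$, as is true initially. Then $\|f\|\le1/10+1/9+1/10<0.312$. Since $Pu=0$, we have $\|p\|^2\le\|u\|^2+\|f\|^2<1/9$. So the new point $v^+=v(e+p)$ is positive and lies in $\mathcal V_t$, and the conditions on $w$ are preserved. The points output in Step 1 are also positive.

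*The potential.* Let $v^*(t)\in\mathcal V_t$ correspond to the guide. Its last coordinate $2\varepsilon-(s^*)^Ty^*$ is at least $\varepsilon$. The derivative of that coordinate is at most $4\varepsilon$ times the integrand of $L$ in absolute value. Consider an iteration during which the guide has length $\ell$ and moves from $v^*$ to $v^{*+}$. It follows that $\|\ln(v^{*+}/v^*)\|_\infty\le4\ell$.

Define $\Phi=M+w^T(v^*/v)$ at the start of each iteration, and put $\rho=v^{*+}/v$. Then
$$\Phi^+-M=(e-p)^T\rho=(e-f)^T\rho+(f-p)^T\rho .$$
The vector $f-p=(I-P)f-u$ is orthogonal to the range of $P$, and this range contains $\rho-e-u$. Hence
$$(f-p)^T\rho=(f-p)^T(e+u)\le0.412\,(\sqrt M+0.1)\le\sqrt M/2 .$$
Since $e-f=(1-\eta)w-|u|$ and $\eta M=\sqrt M/10$, we conclude that
$$\Phi^+\le(1-\eta)\exp(4\ell)\,\Phi+\sqrt M-|u|^T\rho .\tag{4.3}$$

*The residual.* We claim that, for an absolute constant $C\ge1$,
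$$\ell\le1\quad\text{implies}\quad\frac1{100}\le C\ell\,|u|^T\rho .\tag{4.4}$$
Let $s,y,s^*,y^*,\varepsilon$ denote values at the start of the iteration, and let $\Delta$ denote increments over it. For $\ell\le1$ we have $|\Delta s^*|\le2\ell s^*$, $|\Delta y^*|\le2\ell y^*$ and $|\Delta\varepsilon|\le2\ell\varepsilon$. Because $(s-s^*)^T(y-y^*)=0$,
$$s^Ty^*+y^Ts^*=s^Ty+(s^*)^Ty^*\le3\varepsilon .$$

Let $v'$ be the point of the new affine space whose first two blocks are $s+\Delta s^*$ and $y+\Delta y^*$. It need not be positive. Its last coordinate differs from that of $v$ by
$$2\Delta\varepsilon-s^T\Delta y^*-y^T\Delta s^*-(\Delta s^*)^T\Delta y^*,$$
which is at most $14\ell\varepsilon$ in absolute value. Thus $|v'-v|\le14\ell v^*\le C\ell v^{*+}$, with $C=14\exp4$. Finally, $(v'-v)/v-u$ lies in the range of $P$, so $\|u\|^2=u^T\bigl((v'-v)/v\bigr)$. This proves (4.4).

*Summation.* If $|u|^T\rho\ge\sqrt M$, then (4.3) gives $\ln(\Phi^+/\Phi)\le4\ell-\eta$. Otherwise (4.4) gives $\ell\ge1/(100C\sqrt M)$. In that case (4.3) and $\Phi\ge M$ give
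$$\ln(\Phi^+/\Phi)\le4\ell-\eta+2/\sqrt M\le(4+200C)\ell-\eta .$$
The last bound therefore holds in both cases. Initially $\Phi\le M(3+\rho_0)$, and always $\Phi\ge M$. So $K$ executions of Step 2 require
$$K\eta\le(4+200C)L+\ln(3+\rho_0).\qquad■$$

## 5. Lower and Upper Bounds on Movement

### 5.1 Lower Bounds

**Proof of Theorem 2.3:** Consider the system
$$x_i-\theta_i\ge0,\qquad x_i+\theta_i\ge0\quad(i=1,\dots,n),\qquad e^Tx\le1,$$
with parameter $\theta\in\mathbb R^n$. If $m>2n+1$, repeat some rows. This affects neither lengths nor doublings.

A *pulse at $i$* lasts one unit of time. During it, $\theta_i$ rises from $0$ to $2/n$ and returns to $0$, at rate $4/n$, while the other parameters stay zero. Suppose a method has $x_i\le2/n$ when the pulse begins. Its slack $x_i+\theta_i$ is then at most $2/n$. At the peak, feasibility forces this slack above $4/n$. So the pulse contains a doubling.

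(i) At $\theta=0$, the point $\phi$ has some coordinate $\phi_i<1/n$. Apply $K$ pulses at this $i$. Each begins with $x_i\le2/n$, so each contains a doubling. The constant guide with $x_i^*=1/2$ and all other coordinates $1/(4n)$ has speed at most
$$\frac{4/n}{1/2-2/n}\le\frac{16}n .$$

(ii) Choose $i_1,\dots,i_K$ independently and uniformly, and apply a pulse at $i_j$ during $[j-1,j]$. When this pulse begins, the method's point satisfies $x>0$ and $e^Tx<1$, and it is independent of $i_j$. At least half of its coordinates are at most $2/n$. So each pulse contains a doubling with probability at least $1/2$.

For any outcome, take the guide
$$x_i^*(t)=\frac1{4n}+\frac1{12\sqrt n}\sum_{j:\,i_j=i}\exp\Bigl(-\frac{|t-j|}{\sqrt n}\Bigr).$$
Summed over all $j$, the exponentials are at most $1+2\sqrt n\le3\sqrt n$. Hence $e^Tx^*\le1/2$. Also $|\dot x_i^*|\le x_i^*/\sqrt n$ almost everywhere.

During a pulse at $i$, since $n\ge4096$,
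$$x_i^*\ge\frac{\exp(-1/\sqrt n)}{12\sqrt n}\ge\frac1{16\sqrt n}\ge\frac4n .$$
The two slacks $x_i^*\pm\theta_i$ are therefore at least $x_i^*/2$. Their relative rates of change are at most
$$\frac2{\sqrt n}+\frac4n\cdot32\sqrt n=\frac{130}{\sqrt n}.$$
All other slacks change at relative rate at most $1/\sqrt n$. Thus $\Lambda\le130K/\sqrt n$. ■

### 5.2 An Upper Bound in Terms of the Dimension

**Proof of Theorem 2.4:** *The center.* For $z>0$, let $x(b,z)$ minimize
$$F(s)=G(\ln s)-n\ln(z^Ts),\qquad s=b-Ax>0,$$
with $G$ from Lemma 3.2. Put
$$\pi=\frac{zs}{z^Ts},\qquad H_0=W+N,\qquad H=H_0+n\pi\pi^T,\qquad\mathcal A=\operatorname{range}(S^{-1}A),\qquad\gamma=\sqrt{\beta+1}.$$
Then $S\nabla F=-(w+n\pi)$ and $S\nabla^2F\,S=H$. Since $W\preceq H_0\preceq\gamma^2W$, every vector $v$ satisfies
$$\|v\|_W\le\|v\|_H,\qquad\|H_0v\|_{W^{-1}}\le\gamma\|v\|_H,\qquad|\pi^Tv|\le\|v\|_H/\sqrt n .\tag{5.1}$$

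By Lemma 3.2(i), $F$ tends to infinity at the boundary of the polytope. Its minimizer is thus unique and smooth in $(b,z)$, and it is characterized by $w+n\pi\perp\mathcal A$. For any guide, put $\rho=s^*/s$ and $R=\pi^T\rho=z^Ts^*/z^Ts$. Since $\rho-e\in\mathcal A$,
$$w^T\rho+nR=3n .\tag{5.2}$$
In particular, $R\le3$ and $s\ge s^*/(3m)$.

*The update of $z$.* Let $u$ be the vector in $\dot b/s+\mathcal A$ with $Hu\perp\mathcal A$. If $u=0$, set $\nu=0$ and $g=0$. Otherwise let $\zeta$ be the vector with components
$$\operatorname{sign}(u_i)\max\{|u_i|-\|u\|_\infty/2,\ 0\},$$
rescaled so that $\|\zeta\|_1=1$. Thus $\zeta^Tu\ge\|u\|_\infty/2$.

Choose $k\in\mathcal A$ with $\zeta-Hk\perp\mathcal A$. Lemma 3.2(iii) gives $\|k\|_H^2=\zeta^Tk\le2\|k\|_H$. Put
$$v=\frac u{\|u\|_H}-k,\qquad y=\zeta+Hv,\qquad\nu=\zeta^Tu+\|u\|_H,\qquad g=\frac\nu\gamma\bigl(|\zeta|+|H_0v|\bigr).$$
Then $\|v\|_H\le3$, $y\perp\mathcal A$ and $y^Tu=\nu$. The method outputs $x(b(t),z(t))$, where
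$$\dot z=\frac{z^Ts}n\,\frac gs,\qquad z(0)=e .\tag{5.3}$$

The formula for $g$ is locally Lipschitz where $u\ne0$ and positively homogeneous of degree one in $u$. So it is locally Lipschitz everywhere, and (5.3) has a unique local solution on each smooth piece of $b$. The vector $z$ is nondecreasing. By (5.2), $s$ stays in a compact subset of the open orthant, so $g/s$ is bounded. Hence $\|\dot z\|$ is at most a constant times $\|z\|$, and the solution exists on $[0,T]$. Its value at time $t$ depends only on $b$ up to time $t$.

*The speed.* From (5.1) and Lemma 3.2,
$$e^Tg\le\frac\nu\gamma\bigl(1+3\gamma\sqrt{2n}\bigr)\le6\sqrt n\,\nu,\qquad|g^Th|\le\frac\nu\gamma(2+3\gamma)\|h\|_H\le5\nu\|h\|_H\quad(h\in\mathcal A).$$
Write $\dot s/s=u+h$ with $h\in\mathcal A$. Differentiating $A^T\nabla F=0$ along (5.3) gives
$$Hh-g+(e^Tg)\pi\perp\mathcal A .$$
Taking the inner product with $h$ yields $\|h\|_H\le11\nu$. Consequently
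$$\|\dot s/s\|_\infty\le24\nu,\qquad\frac d{dt}\ln(z^Ts)=\frac{e^Tg}n+\pi^T(u+h)\le\frac{18\nu}{\sqrt n}.\tag{5.4}$$

*Comparison with the guide.* Let $\lambda(t)$ be the speed of the guide and $L$ its length. We have $\dot s^*/s-u\in\mathcal A$. So, wherever $\nu>0$,
$$\nu=y^T(\dot s^*/s)\le\lambda\,|y|^T\rho\le\lambda\Bigl(\frac\gamma\nu\,g^T\rho+n|\pi^Tv|R\Bigr)\le\lambda\Bigl(\frac\gamma\nu\,g^T\rho+9\sqrt n\Bigr).$$
In particular, $\lambda=0$ implies $\nu=0$, and we then read $\nu^2/\lambda$ as zero. Together with (5.4) and $R\le3$, this gives, almost everywhere,
$$\dot R=\frac{g^T\rho}n+\frac{z^T\dot s^*}{z^Ts}-R\,\frac d{dt}\ln(z^Ts)\ \ge\ \frac{\nu^2}{\gamma n\lambda}-\frac{63\nu}{\sqrt n}-3\lambda .$$

Let $V=\int_0^T\nu\,dt$. The Cauchy–Schwarz inequality gives $V^2\le L\int_0^T\nu^2/\lambda\,dt$. Since $0<R\le3$, integration yields
$$V^2\le\gamma nL\Bigl(3+\frac{63V}{\sqrt n}+3L\Bigr),$$
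and hence
$$V\le63\gamma\sqrt n\,L+\sqrt{3\gamma nL(1+L)} .$$
By (5.4), the length of the online trajectory is at most $24V$. Since $\gamma^2=3+2\ln(m/n)$, letting $L$ decrease to $\Lambda$ completes the proof. ■
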